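\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\one}{\mathds{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cq}{\mathrm{cq}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\title{\textbf{Uniform Thresholds of Optimal Order for\\
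Fault-tolerant Quantum Communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the encoder and the decoder for a quantum channel are built from faulty gates, part of the capacity can be lost. Christandl and M\"uller-Hermes proved that, for each fixed channel, this loss vanishes with the gate error rate $p$. They asked whether the convergence is uniform over all channels of a given dimension.

We prove that it is, and we determine the worst-case loss up to universal constant factors. Let $0<p\leq 1/2$. Among channels with at most $j$ input qubits and at most $j$ output qubits, the largest loss of classical capacity, and likewise of quantum capacity, is of order $\min\{j,\,pj(j+\log(1/p))\}$. For small $\epsilon$, the best threshold guaranteeing a loss of at most $\epsilon$ on all these channels is therefore of order $\epsilon/(j(j+\log(1/\epsilon)))$. For classical-quantum channels with $j$ output qubits the worst-case loss is of order $pj\log(1/p)$. These results concern circuits of one-qubit gates and CNOT gates, with no restriction on circuit size. They hold under i.i.d.\ Pauli noise, and also when each gate is separately replaced by an unknown channel within diamond distance $p$, which includes coherent errors.
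\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Shannon~\cite{Shannon}, the value of a noisy channel has been measured by its capacity, and the computations of sender and receiver have been treated as exact. For quantum channels this idealization is hard to justify. Approaching the classical capacity $C(T)$ or the quantum capacity $Q(T)$ of a channel $T$ requires large quantum circuits, and each of their gates is noisy. Fault-tolerant computation can protect the interior of these circuits. It cannot fully protect the qubits that enter and leave the channel, because there the protecting code has to be removed. In this article we determine how much capacity this costs in the worst case.

\subsection{Communication with faulty coding circuits}

Christandl and M\"uller-Hermes~\cite{CMH} introduced capacities $C_{\cF_\pi(p)}(T)$ and $Q_{\cF_\pi(p)}(T)$ for coding circuits subject to i.i.d.\ Pauli noise $\cF_\pi(p)$. Their main theorem gives, for each $T$ and $\epsilon>0$, a threshold $p(\epsilon,T)>0$ below which at most $\epsilon$ of either capacity is lost. In fixed dimension, their lower bound is the $k$-letter Holevo or coherent information per channel use, minus a term of order $\sqrt{kp}\log(1/p)$. The number $k$ of letters needed to approach the capacity depends on $T$, and so does the threshold. They left open whether a threshold depending only on $\epsilon$ and the dimensions exists. For classical-quantum (cq) channels with $j$ output qubits they did obtain a uniform bound, with a loss of order $pj^2+pj\log(1/p)$.

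Later work treated entanglement-assisted communication~\cite{BCM,BY}, where the capacity has a single-letter formula. Christandl, Fawzi and Goswami~\cite{CFG} constructed fault-tolerant circuits with quantum input and output for a general noise model $\cF_\gen(p)$, in which gates are only assumed to be $p$-close to ideal. In that model they obtained fault-tolerant communication from codes of linear distance. We are not aware of an earlier channel-independent threshold for the unassisted capacities of general quantum channels, in either noise model.

\subsection{Where the difficulty lies}

The constructions of~\cite{CMH,CFG} turn gate errors into a small perturbation of each channel use. The perturbations are driven by an environment that may be entangled across uses and whose dimension is unbounded. Continuity of the capacities of memoryless channels~\cite{LS} therefore does not apply.

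The known results on fully quantum jammers do not cover this situation either. The theorems of~\cite{BDNW} assume a jammer of fixed finite dimension. Those of~\cite{CYB} remove this assumption for entanglement-assisted codes and for cq-channels with shared randomness. Recent robustness theorems for almost-i.i.d.\ channels~\cite{GDDL,YBD} reach the regularized capacities, but they concern perturbations whose density tends to zero, whereas ours is a positive constant.

Two natural approaches lose uniformity. One can concatenate a good code of length $k$ with an outer error correcting code, but this needs most inner blocks to be free of perturbations, that is, $pk\ll1$. One can also dominate $m$ perturbed uses by a memoryless channel, as in~\cite{CMH}. This costs a factor exponential in $pm$, which has to be absorbed by an error exponent and leads to the term $\sqrt{kp}$.

\subsection{Method and main results}

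Our construction works for every value of $pk$. It has four steps.
\begin{enumerate}
\item We take any good code for $T$ and apply weak depolarizing noise to the operator that tests for successful decoding. The smoothed operator depends on each single channel output only up to a factor independent of $k$.
\item We prove that perturbations change the expectation of a small negative power of this operator only slightly. This gives a test for many blocks that is passed under every perturbation.
\item From the test we deduce that a random outer code is good for any fixed perturbation.
\item The perturbed channels lie close to a vector space of small dimension. Concentration of measure then gives one encoder for all of them, and the minimax theorem gives one decoder. No shared randomness is needed.
\end{enumerate}

Several ideas here have precedents. Smoothing a decoder by a noise operator is the substitute for the blowing-up lemma~\cite{AGK} found by Liu, van Handel and Verd\'u~\cite{LHV}, with a quantum version in~\cite{BDR}. Its usual purpose is to prove converses; see~\cite{CT,BT} for recent strong converses for $C$ and $Q$, the latter based on quantum blowing-up lemmas. That local noise makes a logarithmic density Lipschitz was exploited by Polyanskiy and Wu~\cite{PW}, and our notion of flatness is a multiplicative form of the quantum Lipschitz condition of~\cite{DMTL,DR}. Doubly exponential estimates for random codes and randomized encoders come from the theory of arbitrarily varying channels~\cite{Ahl,CN}. The passage to a random subspace follows~\cite{ABBN}, and minimax arguments against quantum jammers appear in~\cite{CYB}.

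We complement the construction with matching converse bounds. For both noise models and all $0<p\leq1/2$ we obtain the following, with universal implied constants.
\begin{itemize}
\item For $K\in\{C,Q\}$, and $T$ ranging over quantum channels with at most $j$ input and at most $j$ output qubits,
\[
\sup_T\big(K(T)-K_{\cF(p)}(T)\big)=\Theta\Big(\min\Big\{j,\ pj\Big(j+\log\frac1p\Big)\Big\}\Big).
\]
\item For $T$ ranging over cq-channels with $j$ output qubits,
\[
\sup_T\big(C(T)-C_{\cF(p)}(T)\big)=\Theta\Big(pj\log\frac1p\Big).
\]
\end{itemize}
The first statement answers the question of~\cite{CMH}. It also replaces $\sqrt p\log(1/p)$ by $p\log(1/p)$ for channels that need no regularization. Together, the two statements show that the term $pj^2$ is unavoidable for quantum channels and can be removed for cq-channels.

The remaining sections are arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the noise models and quotes the interface theorem of~\cite{CMH,CFG}, our only input from the theory of fault tolerance.
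\item Section~\ref{sec:avp} proves the coding theorem for perturbed channels.
\item Section~\ref{sec:ft} applies it to fault-tolerant capacities and proves the converse bounds.
\item Section~\ref{sec:concl} lists open problems, and Appendix~\ref{app} states the standard estimates (A1)--(A5) that we use.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All systems are finite-dimensional, $\M_d$ is the algebra of complex $d\times d$ matrices, $\log$ has base $2$, and $h$ is the binary entropy. We often use that $x\log(1/x)\leq h(x)\leq2x\log(1/x)$ for $0<x\leq1/2$. The adjoint of a channel $T$ is $T^*$. Identity maps and identity operators on untouched systems are omitted. We write $\Omega_M=\proj{\Omega_M}$ for the maximally entangled state on $\C^M\otimes\C^M$, and $F_e(S)=\Tr[\Omega_M(\id\otimes S)(\Omega_M)]$ for the entanglement fidelity of a channel $S$ on $\M_M$.

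\subsection{Circuits and gate errors}

A circuit is an acyclic network of \emph{locations}. A location is a preparation or measurement in the computational basis, the discarding of a qubit, a one-qubit gate (possibly the identity), or a CNOT gate. Classical inputs and measurement outcomes may control later operations. Our converse bounds allow arbitrary one-qubit unitaries and noiseless classical processing. Put
\[
\Delta_p(X)=(1-p)X+\frac p3\big(\sigma_xX\sigma_x+\sigma_yX\sigma_y+\sigma_zX\sigma_z\big).
\]

\begin{defn}[Noise models]\hfill
\begin{enumerate}
\item Under \emph{i.i.d.\ Pauli noise} $\cF_\pi(p)$, the channel $\Delta_p$ acts on every output qubit of every location, and on every qubit that is about to be measured or discarded~\cite{CMH}.
\item Under \emph{general noise} $\cF_\gen(p)$, each location is replaced by an arbitrary channel on the same systems at diamond distance at most $p$ from it~\cite{CFG}. The replacements may vary between locations and are unknown to the designer of the circuit.
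\end{enumerate}
\end{defn}

We write $[\Gamma]_{\cF(p)}$ for a noisy version of a circuit $\Gamma$. For general noise, statements about $[\Gamma]_{\cF(p)}$ are required to hold for every choice of replacements. Since $\|\Delta_q-\id\|_\diamond=2q$ and locations involve at most two qubits, $\cF_\pi(p/4)$ is one such choice.

\subsection{Interfaces}

A fault-tolerant scheme for a code $\cC$ assigns to a circuit $\Gamma$ its \emph{implementation} $\Gamma_\cC$, obtained by replacing each location with a circuit acting on encoded qubits. An \emph{interface} is a pair of circuits $\Enc$ and $\Dec$ that move one physical qubit into and out of the code.

\begin{thm}[Interface theorem~\cite{CMH,CFG}]\label{thm:interface}
For $\cF\in\{\cF_\pi,\cF_\gen\}$ there are constants $p_0>0$ and $c\geq1$, and codes $\cC_l$ with interfaces $\Enc_l,\Dec_l$, with the following property. Given $p\leq p_0$, $\theta\in\N$ and $\xi>0$, there is an $l$ such that for all $n\leq\theta$ and all circuits $\Gamma$ with at most $\theta$ locations:
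\begin{enumerate}
\item Suppose $\Gamma$ has classical input and $n$ output qubits. For each input $w$,
\[
\Big\|\big[\Dec_l^{\otimes n}\circ\Gamma_{\cC_l}\big]_{\cF(p)}(w)-\Big(\bigotimes_{i=1}^nW_i\Big)\big(\Gamma(w)\otimes\sigma\big)\Big\|_1\leq\xi .
\]
Here $\sigma$ is some state on auxiliary systems $E_1,\dots,E_n$, and $W_i$ is a channel from the $i$th qubit and $E_i$ to one qubit with $\|W_i-\id_2\otimes\Tr_{E_i}\|_\diamond\leq cp$.
\item Suppose $\Gamma$ has $n$ input qubits and classical output. There are qubit channels $W_i'$ with $\|W'_i-\id_2\|_\diamond\leq cp$ and
\[
\Big\|\big[\Gamma_{\cC_l}\circ\Enc_l^{\otimes n}\big]_{\cF(p)}-\Gamma\circ\bigotimes_{i=1}^nW_i'\Big\|_{1\to1}\leq\xi .
\]
\end{enumerate}
\end{thm}

For Pauli noise this is contained in~\cite[Lemma~III.8]{CMH}. For general noise it is contained in~\cite[Theorem~49]{CFG}; see Eqs.~(4)--(6), (9) and (11) there. We allow $\sigma$ and the $W_i$ to depend on $w$, which only weakens the statement.

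\subsection{Codes and capacities}

A classical code of block length $m$ with $n$ bits consists of codewords $\cE(w)$, $w\in\{0,1\}^n$, which are states on $m$ channel inputs, and a measurement $\cD$ on $m$ outputs. Unless we speak of its maximal error, its error is the probability of wrong decoding averaged over $w$. A quantum code with $n$ qubits is a pair of channels $\cE,\cD$, and its error is $1-F_e(\cD\circ T^{\otimes m}\circ\cE)$. In both cases the rate is $n/m$.

The capacities $C(T)$ and $Q(T)$ are the largest limits of rates of codes with $m\to\infty$ and vanishing error. The other usual error criteria give the same values~\cite{KW,Wat}. For a cq-channel $T:\mathcal A\to\M_d$ the codewords are words in $\mathcal A^m$. Our code construction uses no entropic formula for these capacities.

\section{Coding under arbitrarily varying perturbations}\label{sec:avp}

\subsection{The channel model and the coding theorem}

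Throughout this section $T:\M_{d_A}\to\M_{d_B}$ is a channel with $d_B\geq2$, and $0<\eta\leq1/12$. The input and output of its $i$th use are $A_i$ and $B_i$.

\begin{defn}[Perturbations]
Let $\cP_m(T,\eta)$ be the closed convex hull of the channels
\begin{equation}\label{eq:pert}
X\mapsto(S_1\otimes\cdots\otimes S_m)(X\otimes\sigma).
\end{equation}
Here $\sigma$ is any state on systems $E_1,\dots,E_m$ of any finite dimensions, and $S_i$ is a channel from $A_iE_i$ to $B_i$ satisfying
\[
\|S_i-\hat T_i\|_\diamond\leq2\eta,\qquad\text{where }\hat T_i=T\otimes\Tr_{E_i}.
\]
\end{defn}

This is a compact convex set of channels from $A_1\cdots A_m$ to $B_1\cdots B_m$. The arbitrarily varying perturbations of~\cite{CMH} are the special case in which each $S_i$ is a mixture of $\hat T_i$, with weight $1-\eta$, and another channel. Define
\begin{equation}\label{eq:fg}
f=h(\eta)+\eta\log(d_B^2-1),\qquad g=h(6\eta)+12\eta\log(d_Ad_B).
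\end{equation}

\begin{thm}[Making codes robust]\label{thm:robust}
Consider a sequence of classical or quantum codes for $T$ with block lengths tending to infinity, errors tending to zero, and rates tending to $r_0$. Let $g<r<r_0-f$. The sequence contains a code, of block length $k$ say, for which the following codes of block length $m=kN$ exist. Their errors on $\Lambda$ tend to zero as $N\to\infty$, uniformly in $\Lambda\in\cP_m(T,\eta)$.
\begin{enumerate}
\item In the classical case: codes with at least $rm$ bits, under the average error. Each codeword is a tensor product of $N$ codewords of the code of length $k$.
\item In the classical case: codes with at least $(r-g)m$ bits, under the maximal error.
\item In the quantum case: codes with at least $rm$ qubits, under the error $\|\cD\circ\Lambda\circ\cE-\id\|_\diamond$.
\end{enumerate}
\end{thm}

The point is that $f$ and $g$ do not depend on $k$. We record the consequence for capacities before turning to the proof.

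\begin{cor}[Uniform bound under perturbations]\label{cor:avp}
Every positive rate below $C(T)-f-g$ is achievable with vanishing maximal error, and every positive rate below $Q(T)-f-g$ with vanishing diamond-norm error, uniformly over $\cP_m(T,\eta)$.
\end{cor}

\begin{proof}
Take codes whose rates tend to the capacity, and apply part 2 or part 3 of Theorem~\ref{thm:robust} with $r$ equal to the desired rate plus $g$. If $k$ does not divide $m$, put $N=\lfloor m/k\rfloor$, feed a fixed state into the last $m-kN$ uses, and discard their outputs. This maps $\cP_m(T,\eta)$ into $\cP_{kN}(T,\eta)$ and does not change the asymptotic rate.
\end{proof}

In particular, the capacities $C^{\mathrm{AVP}}_{\mathrm{ALL}}(\eta,T)$ and $Q^{\mathrm{AVP}}_{\mathrm{ALL}}(\eta,T)$ of~\cite{CMH} are within $f+g$ of the ordinary ones. By parts 1 and 3 they are within $f$ whenever the ordinary capacity exceeds $f+g$.

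\subsection{A test that survives every perturbation}

Let $R$ be a reference system and $\lambda\geq1$. We call an operator $G$ on $RB_1\cdots B_m$ \emph{$\lambda$-flat} if for every $i$ there is a positive definite operator $G_i$, acting as the identity on $B_i$, with
\[
G_i\leq G\leq\lambda G_i .
\]
The next lemma takes the place of the postselection technique of~\cite{CMH}. Its prefactor grows at an exponential rate that tends to zero as $\lambda\to1$.

\begin{lem}[Comparison on flat operators]\label{lem:compare}
If $G$ is $\lambda$-flat and $\Lambda\in\cP_m(T,\eta)$, then
\[
\Lambda^*(G)\leq\big(1+\eta(\lambda-1)\big)^m\,(T^{\otimes m})^*(G).
\]
\end{lem}

\begin{proof}
The inequality is preserved by convex combinations and limits, so let $\Lambda$ have the form~\eqref{eq:pert}. Fix $i$ and write $G=G_i^{1/2}(\one+X)G_i^{1/2}$ with $0\leq X\leq(\lambda-1)\one$. The map $S_i^*-\hat T_i^*$ sends $\one$ to zero and has completely bounded norm at most $2\eta$. Applying it to $X-\frac{\lambda-1}2\one$, which has norm at most $\frac{\lambda-1}2$, gives
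\[
(S_i^*-\hat T_i^*)(X)\leq\eta(\lambda-1)\one .
\]
Both maps act only on $B_i$, so they commute with multiplication by $G_i^{1/2}$, regarded as an operator on the other systems. Moreover $G_i=\hat T_i^*(G_i)\leq\hat T_i^*(G)$. Hence
\begin{equation}\label{eq:onesite}
S_i^*(G)\leq\hat T_i^*(G)+\eta(\lambda-1)G_i\leq\big(1+\eta(\lambda-1)\big)\hat T_i^*(G).
\end{equation}
Let $H_i=(\hat T_1^*\otimes\cdots\otimes\hat T_i^*\otimes S_{i+1}^*\otimes\cdots\otimes S_m^*)(G)$. Apply to~\eqref{eq:onesite} the completely positive maps $\hat T_a^*$ for $a<i$ and $S_a^*$ for $a>i$. This yields $H_{i-1}\leq(1+\eta(\lambda-1))H_i$. Since $H_m=(T^{\otimes m})^*(G)\otimes\one_{E_1\cdots E_m}$, the claim follows by chaining these inequalities and taking the partial expectation in $\sigma$.
\end{proof}

We apply this to a smoothed version of the test $Z$ for successful decoding.

\begin{lem}[Robust test]\label{lem:test}
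Let $\dim R=M\geq2$, let $\phi$ be a state on $RA_1\cdots A_k$, and put $\tau=T^{\otimes k}(\phi)$. Suppose that an operator $0\leq Z\leq\one$ on $RB_1\cdots B_k$ and a number $\mu\geq1/M$ satisfy
\[
\Tr[Z\tau]\geq1-\epsilon,\qquad\Tr_RZ\leq\mu\one .
\]
Set $b=kf+2\epsilon\log M+2$. There are $\gamma>0$ and projectors $\Pi_N$ on $(RB_1\cdots B_k)^{\otimes N}$ such that, for all $N$ and all $\Lambda\in\cP_{kN}(T,\eta)$,
\[
\Tr_{R^N}\Pi_N\leq(2^b\mu)^N\one,\qquad\Tr\big[\Pi_N\Lambda(\phi^{\otimes N})\big]\geq1-2^{-\gamma N}.
\]
If $Z$ is block diagonal with respect to a basis of $R$, then $\Pi_N$ is block diagonal with respect to the corresponding basis of $R^N$.
\end{lem}

\begin{proof}
Let $P$ run over the $d_B^2$ Weyl unitaries on $\C^{d_B}$, and define
\[
\Phi(X)=(1-\eta)X+\frac{\eta}{d_B^2-1}\sum_{P\neq\one}PXP^\dagger,\qquad Y=\Phi^{\otimes k}\big(Z+M^{-2}\one\big),
\]
where $\Phi^{\otimes k}$ acts on $B_1\cdots B_k$. The operator $Y$ is positive definite. We need three of its properties.

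First, $\Phi$ is unital and completely positive, so
\begin{equation}\label{eq:marg}
\Tr_RY\leq(\mu+1/M)\one\leq2\mu\one .
\end{equation}

Second, $Y\geq(1-\eta)^k(Z+M^{-2}\one)$. By convexity, $-\log(z+M^{-2})\leq2(1-z)\log M$ for $z\in[0,1]$. Operator monotonicity of the logarithm therefore gives
\begin{equation}\label{eq:mean}
-\Tr[\tau\log Y]\leq-k\log(1-\eta)+2\epsilon\log M .
\end{equation}

Third, $Y$ is $\kappa$-flat for $\kappa=(1-\eta)(d_B^2-1)/\eta$. Indeed, let $Y'$ be obtained from $Z+M^{-2}\one$ by applying $\Phi$ to all outputs except $B_i$, and set
\[
Y_i=\frac{\eta}{d_B^2-1}\sum_{P}P_{B_i}Y'P_{B_i}^\dagger ,
\]
where the sum now includes $P=\one$. This operator is positive definite and acts as the identity on $B_i$. Comparing coefficients, and using $\eta/(d_B^2-1)\leq1-\eta$, we get $Y_i\leq Y\leq\kappa Y_i$.

For $0<s\leq1$ the function $x\mapsto x^{-s}$ reverses the operator order, so $\kappa^{-s}Y_i^{-s}\leq Y^{-s}\leq Y_i^{-s}$. Thus $Y^{-s}$ is $\kappa^s$-flat. Tensoring these inequalities with the other $N-1$ factors shows that $(Y^{-s})^{\otimes N}$ is $\kappa^s$-flat too.

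Let $\Pi_N$ be the spectral projector of $Y^{\otimes N}$ for the eigenvalues that are at least $2^{-N(b-1)}$. It is block diagonal if $Z$ is, and
\[
\Pi_N\leq2^{N(b-1)}Y^{\otimes N},\qquad\one-\Pi_N\leq2^{-sN(b-1)}(Y^{-s})^{\otimes N}.
\]
The first inequality and~\eqref{eq:marg} give the bound on $\Tr_{R^N}\Pi_N$. The second and Lemma~\ref{lem:compare} give
\[
\Tr\big[(\one-\Pi_N)\Lambda(\phi^{\otimes N})\big]\leq2^{N\chi(s)},
\]
where
\[
\chi(s)=-s(b-1)+k\log\big(1+\eta(\kappa^s-1)\big)+\log\Tr[\tau Y^{-s}].
\]
The function $\chi$ is smooth, depends on neither $N$ nor $\Lambda$, and vanishes at $0$. By~\eqref{eq:mean} and the identity $\eta\log\kappa-\log(1-\eta)=f$,
\[
\chi'(0)=-(b-1)+k\eta\log\kappa-\Tr[\tau\log Y]\leq-(b-1)+kf+2\epsilon\log M=-1 .
\]
So $\chi(s)<0$ for some $s\in(0,1]$, and we take $\gamma=-\chi(s)$.
\end{proof}

The exponent $\gamma$ may be very small when $k$ is large. This does no harm, because it will never have to compete with another exponential factor.

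\subsection{Counting perturbations}

Although the environment can be arbitrarily large, the perturbations can be described approximately by few parameters.

\begin{lem}[A net of perturbations]\label{lem:net}
For $0<t<1$ and all sufficiently large $m$ there is a finite set $\mathcal N\subset\cP_m(T,\eta)$ with
\[
\ln|\mathcal N|\leq2^{mg}\ln(9/t)
\]
such that every element of $\cP_m(T,\eta)$ is within diamond distance $t$ of $\mathcal N$.
\end{lem}

\begin{proof}
Let $\mathcal V$ be the real span of the maps $T^{\otimes I^c}\otimes\Psi$, where $I\subseteq\{1,\dots,m\}$ has at most $6\eta m$ elements and $\Psi$ is a Hermiticity-preserving map from the inputs in $I$ to the outputs in $I$. Since $6\eta\leq1/2$,
\[
\dim\mathcal V\leq\sum_{a\leq6\eta m}\binom ma(d_Ad_B)^{2a}\leq2^{mg}.
\]
We use the low-weight expansion familiar from fault tolerance (see, e.g.,~\cite{CFG}). Insert $S_i=\hat T_i+(S_i-\hat T_i)$ into~\eqref{eq:pert} and multiply out. The term with differences at the positions in $I$ has the form $T^{\otimes I^c}\otimes\Psi$ and diamond norm at most $(2\eta)^{|I|}$. The terms with $|I|>6\eta m$ therefore have total norm at most
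\[
3^{-6\eta m}\sum_I(6\eta)^{|I|}=3^{-6\eta m}(1+6\eta)^m\leq(e/3)^{6\eta m}.
\]
The distance to $\mathcal V$ is convex and continuous. Hence, for large $m$, all of $\cP_m(T,\eta)$ lies within $t/4$ of $\mathcal V$.

Let $\mathcal N$ be a maximal subset of $\cP_m(T,\eta)$ with pairwise distances greater than $t$. The approximations of its elements in $\mathcal V$ have norm at most $2$ and pairwise distances greater than $t/2$. Comparing volumes gives $|\mathcal N|\leq(1+8/t)^{\dim\mathcal V}\leq(9/t)^{\dim\mathcal V}$.
\end{proof}

\subsection{Construction of the codes}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Fix $r'$ with $r<r'<r_0-f$. Choose from the sequence a code $(\cE_0,\cD_0)$, of block length $k$, size $M$ and error $\epsilon$, such that
\[
\log M-b>kr',\qquad\text{where }b=kf+2\epsilon\log M+2 .
\]
This is possible because $(\log M-b)/k$ tends to $r_0-f$ along the sequence. For $m=kN$ put
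\[
J=2^{\lceil mr'\rceil},\qquad\nu=(2^b/M)^N .
\]
Then $J\nu\to0$ as $N\to\infty$, and in particular $J\leq M^N$ for large $N$.

Fix $0<t<1/7$. For all large $N$ we will construct codes whose error is bounded by a function of $t$ alone that vanishes as $t\to0$. Letting $t$ decrease slowly with $N$ then proves the theorem. Let $\mathcal N$ be the net of Lemma~\ref{lem:net}. Since $r'>g$,
\begin{equation}\label{eq:smallnet}
\ln|\mathcal N|=o(J).
\end{equation}

We precede $\cE_0^{\otimes N}$ by a random outer encoder $u$. In the classical case, $u$ is a list of $J$ independent uniform elements $x_1,\dots,x_J$ of $\{1,\dots,M\}^N$. In the quantum case, $u$ is the isometry $V=UV_0:\C^J\to\C^{M^N}$, where $V_0$ is a fixed isometry and $U$ is a Haar-random unitary. Let $F(u,\cD,\Lambda)$ be the average success probability or the entanglement fidelity, respectively, of this encoder with channel $\Lambda$ and decoder $\cD$. Put
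\[
F^*(u,\Lambda)=\max_{\cD}F(u,\cD,\Lambda).
\]

\medskip\noindent\emph{Step 1: For large $N$, every $\Lambda\in\cP_m(T,\eta)$ satisfies $\Ex_uF^*(u,\Lambda)\geq1-t$.}

In the classical case let $(D_x)_x$ be the POVM of $\cD_0$, and apply Lemma~\ref{lem:test} to
\[
\phi=\frac1M\sum_x\proj x\otimes\cE_0(x),\qquad Z=\sum_x\proj x\otimes D_x,\qquad\mu=1 .
\]
Write $\Pi_N=\sum_x\proj x\otimes\Pi_x$, with $x$ now running over $\{1,\dots,M\}^N$. For uniform $x$ the lemma states that
\[
\Ex_x\Pi_x\leq\nu\one,\qquad\Ex_x\Tr\big[\Pi_x\,\Lambda(\cE_0^{\otimes N}(x))\big]\geq1-2^{-\gamma N}.
\]
Apply (A1) to $\Pi_{x_1},\dots,\Pi_{x_J}$. By independence of the codewords, the expected error is at most $2\cdot2^{-\gamma N}+4J\nu$, which tends to zero.

In the quantum case apply Lemma~\ref{lem:test} to
\[
\phi=(\id\otimes\cE_0)(\Omega_M),\qquad Z=(\id\otimes\cD_0^*)(\Omega_M),\qquad\mu=1/M .
\]
Abbreviate $R^N$ to $R$ and $B_1\cdots B_m$ to $B$, so that $\Tr_R\Pi_N\leq\nu\one_B$. Let $\ket\omega_{RBH}$ be obtained by applying a Stinespring isometry of $\Lambda\circ\cE_0^{\otimes N}$, with environment $H$, to the second half of $\ket{\Omega_{M^N}}$. Set $\ket{\omega'}=\Pi_N\ket\omega$. Since $\omega_{RB}=\Lambda(\phi^{\otimes N})$,
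\begin{equation}\label{eq:gentle}
\big\|\proj\omega-\proj{\omega'}\big\|_1\leq2\big\|\ket\omega-\ket{\omega'}\big\|\leq2\cdot2^{-\gamma N/2}.
\end{equation}

We claim that $\omega'_{RH}\leq\nu\,\one_R\otimes\omega_H$. Take a vector $\ket v=\sum_a\ket a_R\ket{v_a}_H$, with $(\ket a)_a$ an orthonormal basis, and a unit vector $\ket\beta_B$. The Cauchy--Schwarz inequality gives
\begin{align*}
\big|\langle v,\beta|\omega'\rangle\big|^2
&=\Big|\sum_a\bra{a,\beta}\Pi_N\big(\one_{RB}\otimes\bra{v_a}\big)\ket\omega\Big|^2\\
&\leq\Big(\sum_a\bra{a,\beta}\Pi_N\ket{a,\beta}\Big)\Big(\sum_a\bra{v_a}\omega_H\ket{v_a}\Big)
\leq\nu\bra v\one_R\otimes\omega_H\ket v .
\end{align*}
The maximum of the left side over $\beta$ is $\bra v\omega'_{RH}\ket v$, which proves the claim.

Sending half of $\ket{\Omega_J}$ through $V$ and then through the Stinespring isometry produces
\[
\ket{\omega^V}_{R_0BH}=\sqrt{M^N/J}\,(V^{\mathsf T}\otimes\one_{BH})\ket\omega ,
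\]
where $R_0=\C^J$. Here $V^{\mathsf T}$ is the adjoint of the Haar-random isometry $\overline V$, so (A2) applies to $\omega'_{RH}$. To pass from $\omega'$ to $\omega$, note that $\frac{M^N}J\,\Ex\|V^{\mathsf T}X\overline V\|_1\leq\|X\|_1$ for Hermitian $X$, as one sees by treating its positive and negative parts separately. Using~\eqref{eq:gentle} twice, we obtain
\[
\Ex\,\Big\|\omega^V_{R_0H}-\frac{\one}J\otimes\omega_H\Big\|_1\leq\sqrt{J\nu}+4\cdot2^{-\gamma N/2}.
\]
If the norm on the left equals $\delta$, then Uhlmann's theorem and the Fuchs--van de Graaf inequality provide a decoder on $B$ with entanglement fidelity at least $(1-\delta/2)^2\geq1-\delta$. The right side does not depend on $\Lambda$ and tends to zero, so Step 1 is complete.

\medskip\noindent\emph{Step 2: One encoder for all perturbations.}

Fix $\Lambda$. In the classical case, changing one codeword changes $F^*(u,\Lambda)$ by at most $1/J$. In the quantum case, replacing $U$ by $U'$ moves the unit vector $(\one\otimes UV_0)\ket{\Omega_J}$ by at most $\|U-U'\|_2/\sqrt J$, where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. It changes $F^*(u,\Lambda)$ by at most the same amount. By Step 1 and by (A3) or (A4), respectively,
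\[
\Pr\big[F^*(u,\Lambda)<1-2t\big]\leq\exp(-c_HJt^2).
\]
By~\eqref{eq:smallnet} and the union bound, for large $N$ some $u$ has $F^*(u,\Lambda)\geq1-2t$ for all $\Lambda\in\mathcal N$. This $u$ satisfies $F^*(u,\Lambda)\geq1-3t$ on all of $\cP_m(T,\eta)$.

\medskip\noindent\emph{Step 3: One decoder for all perturbations.}

The function $F(u,\cD,\Lambda)$ is affine in each of $\cD$ and $\Lambda$, and both range over compact convex sets in finite-dimensional spaces. The minimax theorem gives
\[
\max_\cD\min_\Lambda F(u,\cD,\Lambda)=\min_\Lambda F^*(u,\Lambda)\geq1-3t .
\]
Let $(\cE,\cD)$ be the resulting code of size $J$. In the classical case this proves part 1.

\medskip\noindent\emph{Step 4: Maximal error.}

Partition the $J$ messages uniformly at random into $2^{\lceil m(r-g)\rceil}$ classes of equal size $J_0$. Then $J_0\geq2^{m(g+r'-r)-1}$. For a fixed $\Lambda$ and a fixed class, (A3) shows that the mean error of the messages in the class exceeds $4t$ with probability at most $\exp(-2J_0t^2)$. Since $\ln(J|\mathcal N|)=o(J_0)$, some partition avoids this event for all classes and all $\Lambda\in\mathcal N$.

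Use the classes as messages. A class is encoded by the uniform mixture of its codewords, and the receiver outputs the class of the decoded message. The maximal error is at most $5t$ on all of $\cP_m(T,\eta)$. This proves part 2.

\medskip\noindent\emph{Step 5: Diamond-norm error.}

In the quantum case define, for unit vectors $\psi\in\C^J$,
\[
q_\Lambda(\psi)=\bra\psi(\cD\circ\Lambda\circ\cE)(\proj\psi)\ket\psi .
\]
This function is $2$-Lipschitz, and by (A5) its average over the unit sphere is at least $1-3t$. Fix a subspace of dimension $J'=2^{\lceil mr\rceil}$ and a $t$-net of its unit sphere with at most $(3/t)^{2J'}$ points. Rotate the subspace by a Haar-random unitary on $\C^J$. By (A4), a given rotated point has $q_\Lambda<1-4t$ with probability at most $\exp(-c_HJt^2/4)$.

Since $J'=o(J)$ and~\eqref{eq:smallnet} holds, some rotation avoids this event for all points of the net and all $\Lambda\in\mathcal N$. On the whole unit sphere of the rotated subspace we then have $q_\Lambda\geq1-7t$ for every $\Lambda\in\cP_m(T,\eta)$.

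Restrict $\cE$ to this subspace. Let $\Pi$ be its projector and $\rho_0$ a state supported on it, and follow $\cD$ by the channel $X\mapsto\Pi X\Pi+\Tr[(\one-\Pi)X]\rho_0$. This does not decrease $q_\Lambda$ on the subspace. By (A5) the diamond-norm error is at most $2(7t)^{1/4}$, which proves part 3.
\end{proof}

\section{The worst-case loss of fault-tolerant capacities}\label{sec:ft}

In this section $\cF\in\{\cF_\pi,\cF_\gen\}$, and $p_0$ and $c$ are the constants of Theorem~\ref{thm:interface}. We consider channels between systems of qubits. As in~\cite{CMH}, a system of dimension $d$ is covered by embedding it into $\lceil\log d\rceil$ qubits.

We use the definitions of~\cite[Section~V]{CMH} for both noise models. Their definition of quantum communication involves a bound $\theta(n,\delta)$ on the number of locations, chosen large enough that preparations and measurements of $n$ qubits can be approximated to accuracy $\delta$.

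\begin{defn}[Fault-tolerant capacities]\label{def:ft}
A fault-tolerant $(n,m,\epsilon)$ scheme is one of the following.
\begin{enumerate}
\item For a cq-channel $T$: a map from $\{0,1\}^n$ to $\mathcal A^m$ and a decoding circuit whose noisy version has average error at most $\epsilon$ on $T^{\otimes m}$.
\item For classical communication over a quantum channel $T$: an encoding circuit with $n$ input bits and a decoding circuit whose noisy versions have average error at most $\epsilon$ on $T^{\otimes m}$.
\item For quantum communication over $T$: a code $\cC$, a circuit $\Gamma^E$ from $n$ encoded qubits to the channel inputs, a circuit $\Gamma^D$ from the channel outputs to $n$ encoded qubits, and a number $\delta\leq\epsilon$, such that
\[
\Big\|\Gamma^2\circ\Gamma^1-\big[\Gamma^2_\cC\circ\Gamma^D\big]_{\cF(p)}\circ T^{\otimes m}\circ\big[\Gamma^E\circ\Gamma^1_\cC\big]_{\cF(p)}\Big\|_{1\to1}\leq\epsilon .
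\]
This is required for all circuits $\Gamma^1$ from classical data to $n$ qubits and $\Gamma^2$ from $n$ qubits to classical data, each having at most $\theta(n,\delta)$ locations.
\end{enumerate}
The capacities $C_{\cF(p)}(T)$ and $Q_{\cF(p)}(T)$ are the suprema of $\liminf_m n_m/m$ over sequences of $(n_m,m,\epsilon_m)$ schemes of the respective kind with $\epsilon_m\to0$.
\end{defn}

\subsection{Classical-quantum channels}

For $j\geq1$ let $L^\cq_\cF(p,j)$ be the supremum of $C(T)-C_{\cF(p)}(T)$ over all cq-channels $T:\mathcal A\to\M_2^{\otimes j}$ with finite input alphabet.

\begin{thm}[Worst-case loss for cq-channels]\label{thm:cq}
There is a universal constant $c_1$ such that for all $j\geq1$ and $0<p\leq1/2$,
\[
\frac1{12}\,pj\log\frac1p\ \leq\ L^\cq_\cF(p,j)\ \leq\ c_1\,pj\log\frac1p .
\]
\end{thm}

To avoid a term $pj^2$, we regard each output qubit as a separate use of the identity channel.

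\begin{proof}
\emph{Upper bound.} If $p>\min\{p_0,1/(12c)\}$, the bound follows from $C(T)\leq j$ for a suitable $c_1$. Otherwise put $\eta=cp$ and evaluate~\eqref{eq:fg} for $d_A=d_B=2$. Since $h(6\eta)\leq6h(\eta)$,
\[
f+g\leq7h(\eta)+26\eta\leq40c\,p\log(1/p).
\]
It suffices to show $C_{\cF(p)}(T)\geq C(T)-j(f+g)$, and we may assume that the right side is positive.

Take codes for $T$ with vanishing error and rates tending to $C(T)$. Replacing each codeword by its image under the channel gives classical codes for $\id_2$ with rates tending to $C(T)/j$. For $g<r<C(T)/j-f$, apply part 1 of Theorem~\ref{thm:robust} to them. The new codewords are tensor products of the old ones, so they are outputs of $T^{\otimes m}$ on words in $\mathcal A^m$, where $m$ runs over the multiples of a fixed integer. We thus have codes for $T$ of rate at least $jr$ whose error vanishes even if an arbitrary element of $\cP_{jm}(\id_2,cp)$ acts before the decoder.

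Approximate the decoder within $1/m$ by a circuit $\Gamma$, and let the receiver run $\Gamma_{\cC_l}\circ\Enc_l^{\otimes jm}$, with $l$ given by Theorem~\ref{thm:interface} for $\xi=1/m$. The channel $\bigotimes_iW'_i$ in that theorem belongs to $\cP_{jm}(\id_2,cp)$, so the total error vanishes. For other block lengths we ignore a bounded number of channel uses. Hence $C_{\cF(p)}(T)\geq jr$, and we let $r$ tend to $C(T)/j-f$.

\emph{Lower bound.} Consider Pauli noise first, and put $q=p/3$. Let $\mathcal Z_q$ apply $\sigma_z$ with probability $q$, and define $\mathcal X_q$ likewise. A direct computation shows that $\Delta_p$ equals $\mathcal Z_q$ followed by the Pauli channel that applies $\one,\sigma_x,\sigma_y,\sigma_z$ with probabilities
\[
\frac{1-4q+2q^2}{1-2q},\qquad q,\qquad q,\qquad\frac{2q^2}{1-2q}.
\]
These are nonnegative because $q\leq1/6$. By symmetry, $\Delta_p$ also equals $\mathcal X_q$ followed by a Pauli channel.

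Now look at the first location met by an input qubit of the decoding circuit. If it is a measurement or discards the qubit, $\Delta_p$ acts before it. If it is a one-qubit gate, the subsequent $\Delta_p$ commutes with it. If it is a CNOT gate, the factor $\mathcal Z_q$ of the noise on the control commutes with it, and so does the factor $\mathcal X_q$ of the noise on the target. All of this holds for every value of a classical control. Consequently the noisy decoder equals a product of channels $\mathcal X_q$ or $\mathcal Z_q$, one on each input qubit, followed by some measurement.

Let $T$ encode $j$ bits into $j$ qubits in the eigenbasis of $\sigma_y$, so that $C(T)=j$. Both $\sigma_x$ and $\sigma_z$ exchange the two basis states. A fault-tolerant scheme for $m$ uses of $T$ therefore gives a code with the same error for $jm$ uses of the binary symmetric channel with crossover probability $q$. By Shannon's converse the loss is at least $jh(p/3)\geq\frac13pj\log(1/p)$. For general noise we apply this with $p/4$ in place of $p$.
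\end{proof}

\subsection{Quantum channels}

For $K\in\{C,Q\}$ let $L^K_\cF(p,j)$ be the supremum of $K(T)-K_{\cF(p)}(T)$ over all channels $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ with $1\leq j_1,j_2\leq j$. Set
\[
\ell(p,j)=\min\Big\{j,\ pj\Big(j+\log\frac1p\Big)\Big\}.
\]

\begin{thm}[Worst-case loss for quantum channels]\label{thm:main}
There is a universal constant $c_2$ such that for $K\in\{C,Q\}$, all $j\geq1$ and all $0<p\leq1/2$,
\[
\frac1{56}\,\ell(p,j)\ \leq\ L^K_\cF(p,j)\ \leq\ c_2\,\ell(p,j).
\]
More explicitly, if $p\leq\min\{p_0,1/(12cj)\}$, then every channel $T$ with at most $j$ input and at most $j$ output qubits satisfies
\begin{equation}\label{eq:explicit}
K_{\cF(p)}(T)\geq K(T)-7h(cjp)-26\,c\,j^2p .
\end{equation}
\end{thm}

We first deduce the thresholds. For $K\in\{C,Q,\cq\}$ let $p^K_\cF(\epsilon,j)$ be the supremum of those $\bar p\leq1/2$ for which $L^K_\cF(p,j)\leq\epsilon$ whenever $0<p\leq\bar p$.

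\begin{thm}[Uniform threshold theorem]\label{thm:threshold}
For $j\geq1$ and $0<\epsilon\leq200^{-2}$ we have, with universal implied constants,
\[
p^C_\cF(\epsilon,j),\ p^Q_\cF(\epsilon,j)=\Theta\Big(\frac{\epsilon}{j\,(j+\log(1/\epsilon))}\Big),\qquad
p^\cq_\cF(\epsilon,j)=\Theta\Big(\frac{\epsilon}{j\log(j/\epsilon)}\Big).
\]
\end{thm}

\begin{proof}
Let $q$ be the expression inside $\Theta(\cdot)$. Let $y(p)=pj(j+\log(1/p))$ for quantum channels and $y(p)=pj\log(1/p)$ for cq-channels. In both cases $q\leq\epsilon$, and substitution gives $\epsilon\leq y(q)\leq3\epsilon$.

For $0<\lambda\leq1$ we have $y(\lambda q)\leq\lambda(1+\log(1/\lambda))\,y(q)$. By Theorems~\ref{thm:cq} and~\ref{thm:main}, the loss at $p=\lambda q$ is at most $\epsilon$ for all $\lambda$ below a universal constant.

On the other hand $200q\leq\sqrt q\leq1/2$, so $y(200q)\geq100\,y(q)\geq100\epsilon$. By the same theorems, the worst-case loss at $p=200q$ is at least $\min\{1,100\epsilon\}/56>\epsilon$.
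\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Suppose $p\leq\min\{p_0,1/(12cj)\}$ and put $\eta=cjp$. Since $d_A,d_B\leq2^j$, we have $f+g\leq7h(\eta)+26j\eta$. Fix a positive rate below $K(T)-f-g$; if there is none,~\eqref{eq:explicit} is trivial. Corollary~\ref{cor:avp} gives codes $(\cE_m,\cD_m)$ achieving this rate, with $n_m$ bits or qubits, whose maximal or diamond-norm error on $\cP_m(T,\eta)$ is at most $\epsilon_m\to0$. Choose circuits $\hat\cE_m$ and $\hat\cD_m$ within diamond distance $1/m$ of $\cE_m$ and $\cD_m$, and define
\[
\Gamma^E=\Dec_l^{\otimes j_1m}\circ(\hat\cE_m)_{\cC_l},\qquad\Gamma^D=(\hat\cD_m)_{\cC_l}\circ\Enc_l^{\otimes j_2m}.
\]

Consider quantum communication, with $\delta=1/m$. The circuits $\hat\cE_m\circ\Gamma^1$ and $\Gamma^2\circ\hat\cD_m$ have a bounded number of locations as $\Gamma^1$ and $\Gamma^2$ range over the circuits allowed in Definition~\ref{def:ft}. We can therefore choose one $l$ for which Theorem~\ref{thm:interface} applies to all of them with $\xi=1/m$. Implementation respects composition. So on a classical input $w$, the output of the noisy scheme is within $4/m$ in trace norm of
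\[
(\Gamma^2\circ\cD_m\circ\Lambda_w\circ\cE_m\circ\Gamma^1)(w),
\]
where
\[
\Lambda_w=\Big(\bigotimes_{i=1}^{j_2m}W_i'\Big)\circ T^{\otimes m}\circ\Big(\bigotimes_{i=1}^{j_1m}W_i\Big)(\,\cdot\otimes\sigma).
\]
Group each use of $T$ with the $j_1$ channels $W_i$ before it and the $j_2$ channels $W_i'$ after it. The resulting channel has diamond distance at most $(j_1+j_2)cp\leq2\eta$ from $T\otimes\Tr$. Thus $\Lambda_w\in\cP_m(T,\eta)$, and the output is within $\epsilon_m+4/m$ of $(\Gamma^2\circ\Gamma^1)(w)$. As this holds for every $w$, we have an $(n_m,m,\epsilon_m+4/m)$ scheme.

For classical communication we omit $\Gamma^1$ and $\Gamma^2$, and $w$ is the message. The channel $\Lambda_w$ may depend on $w$, but $\epsilon_m$ bounds the error of every message on every perturbation. So each message is decoded wrongly with probability at most $\epsilon_m+4/m$.

This proves~\eqref{eq:explicit}. Since $h(cjp)\leq2cjp\log(1/p)$, the loss is at most $26c\,pj(j+\log(1/p))$. The loss is also at most $K(T)\leq j$ for every $p$. This gives the upper bound in the range considered. If instead $p>p_0$ or $pj>1/(12c)$, then $\ell(p,j)\geq j\min\{1,p_0,1/(12c)\}$, and the bound $j$ suffices.
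\end{proof}

\subsection{Channels attaining the worst-case order}

For the converse we only use the noise after the sender's last gates.

\begin{lem}[Noise at the channel input]\label{lem:last}
For every channel $T:\M_2^{\otimes j_1}\to\M_2^{\otimes j_2}$ and $K\in\{C,Q\}$,
\[
K_{\cF_\pi(p)}(T)\leq C\big(T\circ\Delta_p^{\otimes j_1}\big).
\]
\end{lem}

\begin{proof}
In a circuit with classical input, each output qubit leaves some location and then suffers $\Delta_p$, after which nothing acts on it. The state prepared by a noisy encoder on message $w$ is therefore $\Delta_p^{\otimes j_1m}(\rho_w)$ for some state $\rho_w$. The states $\rho_w$ and the noisy decoder form an ordinary code for $T\circ\Delta_p^{\otimes j_1}$ with the same error. This settles $K=C$.

Given an $(n,m,\epsilon)$ scheme for quantum communication, choose $\Gamma^1$ within $\delta$ of the map $w\mapsto\proj w$ on $\{0,1\}^n$, and $\Gamma^2$ within $\delta$ of the computational basis measurement. Then $\Gamma^E\circ\Gamma^1_\cC$ and $\Gamma^2_\cC\circ\Gamma^D$ form an $(n,m,3\epsilon)$ scheme for classical communication. Hence $Q_{\cF_\pi(p)}(T)\leq C_{\cF_\pi(p)}(T)$.
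\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Write $L=L^K_{\cF_\pi}(p,j)$. We use two channels, each with equal classical and quantum capacities.

The first is the identity on $j$ qubits, with capacities $j$. By King's theorem~\cite{King}, $C(\Delta_p^{\otimes j})=j(1-h(2p/3))$. Lemma~\ref{lem:last} gives
\begin{equation}\label{eq:low1}
L\geq jh(2p/3)\geq\tfrac23\,pj\log(1/p).
\end{equation}

The second is a channel on which a single bit flip destroys many qubits. For $j\geq2$ let $a=\lceil j/2\rceil$ and $a'=\lfloor j/2\rfloor$. The channel $T:\M_2^{\otimes j}\to\M_2^{\otimes a'}$ measures its first $a$ qubits in the computational basis. If all outcomes are zero, it outputs the other $a'$ qubits. Otherwise it outputs a fixed state $\rho_0$. Clearly $C(T)=Q(T)=a'$.

Put $\alpha=(1-2p/3)^a$. Since $\Delta_p^*(\proj0)\leq(1-2p/3)\one$, the all-zero outcome has probability at most $\alpha$ on any state that has passed through $\Delta_p^{\otimes j}$. Thus
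\[
(T\circ\Delta_p^{\otimes j})(X)=\Psi(X)+\big(\Tr X-\Tr\Psi(X)\big)\rho_0
\]
for a completely positive map $\Psi$ with $\Psi^*(\one)\leq\alpha\one$. It follows that
\[
T'(X)=\alpha^{-1}\Psi(X)+\big(\Tr X-\alpha^{-1}\Tr\Psi(X)\big)\rho_0
\]
is a channel and that $T\circ\Delta_p^{\otimes j}=\alpha T'+(1-\alpha)\rho_0\Tr$. So $T\circ\Delta_p^{\otimes j}$ factors through the erasure channel of dimension $2^{a'}$ with erasure probability $1-\alpha$. The classical capacity of that channel is $\alpha a'$~\cite{BDS}: the erasure pattern is independent of the message, so the Holevo quantity of a code is at most the expected number of qubits received. By Lemma~\ref{lem:last}, and because $a'\geq j/3$ and $a\geq j/2$,
\begin{equation}\label{eq:low2}
L\geq(1-\alpha)a'\geq\frac j3\big(1-e^{-pj/3}\big)\geq\frac1{12}\min\{j,pj^2\}.
\end{equation}
The last step uses concavity and $1-e^{-1/3}>1/4$. For $j=1$, the final bound in~\eqref{eq:low2} follows from~\eqref{eq:low1}.

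Together these estimates give
\[
\ell(p,j)\leq\min\{j,pj^2\}+pj\log(1/p)\leq14L .
\]
General noise $\cF_\gen(p)$ includes $\cF_\pi(p/4)$, and $\ell(p/4,j)\geq\ell(p,j)/4$. Hence $L^K_\cF(p,j)\geq\ell(p,j)/56$ in both models.
\end{proof}

\section{Conclusion and open problems}\label{sec:concl}

The threshold for fault-tolerant classical and quantum communication can be chosen from the dimension and the tolerated loss alone. We have found its order, and that of the worst-case loss, for Pauli noise and for general gate noise. The main tool, Theorem~\ref{thm:robust}, makes a good code robust at a cost in rate that does not depend on its block length.

Several questions remain. Our upper and lower bounds differ by a constant that depends on the interface, and the exact leading constant is unknown. Theorem~\ref{thm:main} uses a common bound on the input and output sizes, so it need not be tight when the two are very different. Both noise models act on each location separately, and we have not treated gates coupled to a common bath. Finally, our codes come from a random choice and a minimax argument. It would be useful to reach the same rates with explicit and efficient circuits.

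\appendix

\section{Standard estimates}\label{app}

\begin{enumerate}
\item[(A1)] \emph{Square-root measurement}~\cite{HN}. For states $\rho_1,\dots,\rho_J$ and projectors $P_1,\dots,P_J$ there is a measurement that, for every $w$, fails to return $w$ on $\rho_w$ with probability at most
\[
2\Tr[(\one-P_w)\rho_w]+4\sum_{w'\neq w}\Tr[P_{w'}\rho_w].
\]

\item[(A2)] \emph{Decoupling}~\cite{DBWR}. Let $\rho_{RH}\geq0$ have trace at most one and satisfy $\rho_{RH}\leq\nu\,\one_R\otimes\sigma_H$ for some state $\sigma_H$. For a Haar-random isometry $V:\C^J\to R$,
\[
\Ex\,\Big\|\frac{\dim R}J\,V^\dagger\rho_{RH}V-\frac{\one}J\otimes\rho_H\Big\|_1\leq\sqrt{J\nu}.
\]
This is the one-shot decoupling theorem without smoothing, applied to the map $X\mapsto\frac{\dim R}JV^\dagger XV$. The conditional min-entropy of $\rho$ is at least $-\log\nu$, and that of the Choi state of the map is $-\log J$.

\item[(A3)] \emph{Bounded differences and sampling}~\cite{McD,Hoe}. If a function of $J$ independent variables changes by at most $1/J$ when one variable changes, then it falls below its mean by more than $t$ with probability at most $e^{-2Jt^2}$. The average of $J_0$ numbers drawn without replacement from a list of numbers in $[0,1]$ exceeds the average of the list by more than $t$ with probability at most $e^{-2J_0t^2}$.

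\item[(A4)] \emph{Concentration on the unitary group}~\cite{MM}. There is a universal constant $0<c_H\leq1$ with the following property. If a real function on the unitary group of $\C^D$ is $\lambda$-Lipschitz in the Hilbert--Schmidt norm, then under the Haar measure it falls below its mean by more than $t$ with probability at most $\exp(-c_HDt^2/\lambda^2)$.

\item[(A5)] \emph{Fidelities.} For a channel $S$ on $\M_J$, the average of $\bra\psi S(\proj\psi)\ket\psi$ over unit vectors is $(JF_e(S)+1)/(J+1)\geq F_e(S)$~\cite{HHH}. If $\bra\psi S(\proj\psi)\ket\psi\geq1-t$ for all unit vectors, then $\|S(\rho)-\rho\|_1\leq2\sqrt t$ for all states, and consequently $\|S-\id\|_\diamond\leq2t^{1/4}$~\cite[Theorem~3.56]{Wat}.
\end{enumerate}

\end{document}
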